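\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Un}{\mathbb{U}_n}

\begin{document}
\title{Optimal deviation bounds for the robust estimation of probability weighted moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probability weighted moment (PWM) is, up to normalization, the expectation of the $k$-th smallest of $m$ independent observations. We determine how accurately it can be estimated from $n$ observations, of which $\eps n$ may be outliers, with failure probability $\delta\le 1/8$. The error is measured in units of the asymptotic standard deviation $\sigma$, in the worst case over all distributions for which the PWM and $\sigma$ are finite. Let $\kappa=\min(k,m+1-k)$. If $\log(1/\delta)\le cn/m$ and $\eps\le c\sqrt\kappa/m$, for a small universal $c$, the optimal error is
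\[
\sqrt{\log(1/\delta)/n}+\sqrt{\eps/\kappa}+\eps\sqrt{m/\kappa}
\]
up to universal factors, and a Winsorized PWM estimator attains it. Thus the second-order term in the median-of-means bounds of Ben-Hamou, Naveau and Thomas can be removed for PWMs, which is impossible for general kernels, and the number of tolerated outliers can be increased by a factor of order $\sqrt\kappa$. Beyond either threshold, our lower bound grows exponentially. Without outliers, when $\delta\to0$ and $m\log(1/\delta)/n\to0$, the optimal error is $(1+o(1))\sqrt{2\log(1/\delta)/n}$, uniformly in $k$ and $m$. This extends the optimal constant of Lee and Valiant from the mean to every PWM, through an estimator that we do not claim to be efficiently computable.
\end{abstract}

\section{Introduction}

Let $F$ be a distribution function on $\mathbb R$, and let $X_{(k:m)}$ be the $k$-th smallest of $m$ independent variables $X_1,\dots,X_m$ drawn from $F$. The quantities
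\[
\theta(F)=E(X_{(k:m)})=k\binom mk\int_0^1F^{-1}(u)\,u^{k-1}(1-u)^{m-k}\,du
\]
are the normalized probability weighted moments (PWMs) of \citet{greenwood}. They are a standard tool for fitting extreme value distributions \citep{hosking}. Their usual estimator is a $U$-statistic. Write
\[
v_1=\var\big(E(X_{(k:m)}\mid X_1)\big),\qquad v_m=\var(X_{(k:m)}),\qquad \sigma^2=\sigma(F)^2=m^2v_1 .
\]
When $v_m<\infty$, that estimator has asymptotic variance $\sigma^2/n$ \citep{hoeffding}, but it is vulnerable to heavy tails and to outliers.

To remedy this, \citet{bnt} took the median of $U$-statistics computed on $K\le n/m$ blocks. If $K\ge\log(1/\delta)$ and there are at most $K/4$ outliers, they proved that the error is at most a constant times
\begin{equation}\label{eq:bnt}
\sigma\sqrt{K/n}+\sqrt{m^3v_m}\,K/n
\end{equation}
with probability $1-\delta$. Their argument applies to any square-integrable kernel, in the spirit of \citet{joly} and \citet{minskerwei}. It gives no lower bound, and it leaves three questions about PWMs themselves. Is the second term in~\eqref{eq:bnt}, which may be infinite while the first is finite, needed? Must $\log(1/\delta)$ and the number of outliers be of order at most $n/m$? What is the best constant?

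For $m=1$, that is for the mean, the answers are known. The order of the error and the range of $\delta$ are given by \citet{devroye}, and the effect of outliers by \citet{lugosi}. The optimal constant $\sqrt2$ was obtained by \citet{catoni} for known variance and by \citet{leevaliant} for unknown variance; see also \citet{degenne} and \citet{vanparys}. For $m\ge2$ the functional $\theta$ is not linear in $F$. Finite sample bounds exist for $L$-statistics and related risk measures \citep[see e.g.][]{maurer,mehta,mulumudi}, but those we know of are expressed through the range or the moments of the data, and not through $\sigma$ alone.

We answer the three questions for all $1\le k\le m$. Section~\ref{sec:est} defines the optimal error and a Winsorized estimator. Section~\ref{sec:rate} gives matching bounds, up to universal factors, when $\delta\le1/8$, $\log(1/\delta)\le cn/m$, and the fraction of outliers is at most $c\sqrt\kappa/m$, where $\kappa=\min(k,m+1-k)$. The second term of~\eqref{eq:bnt} disappears, and both thresholds are shown to have the right order. Section~\ref{sec:sharp} shows that, without outliers, the optimal constant tends to $\sqrt2$ as $\delta\to0$ and $m\log(1/\delta)/n\to0$, again with no term involving $v_m$. The proofs are gathered in Section~\ref{sec:proofs}.

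\section{Winsorized PWM estimators}\label{sec:est}

Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line, and
\[
k'=m+1-k,\qquad \kappa=\min(k,k'),\qquad L=\log(1/\delta),\qquad \ell=L/n .
\]
We identify a distribution with its distribution function. Let $J(u)=k\binom mk u^{k-1}(1-u)^{k'-1}$ and $B(u)=\int_0^uJ$. Since $X_{(k:m)}$ has distribution function $B\circ F$,
\begin{equation}\label{eq:theta}
\theta(F)=\int_{\mathbb R}\big(\one_{\{x\ge0\}}-B(F(x))\big)\,dx .
\end{equation}
A binomial variable with parameters $m-1$ and $u$ equals $k-1$ with probability $J(u)/m$. Therefore
\[
m\big(\theta-E(X_{(k:m)}\mid X_1)\big)=\int J(F(x))\big(\one_{\{X_1\le x\}}-F(x)\big)\,dx ,
\]
which gives the classical formula
\begin{equation}\label{eq:sigma}
\sigma(F)^2=2\iint_{x<y}J(F(x))J(F(y))\,F(x)(1-F(y))\,dx\,dy .
\end{equation}
Let $\mathcal F$ be the set of all $F$ such that $E|X_{(k:m)}|<\infty$ and $\sigma(F)<\infty$.

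We use the contamination model of \citet{lecue}, as \citet{bnt} do. A sample $(X_1,\dots,X_n)$ is an $\eps$-contaminated sample from $F$ if, for some unknown set $\mathcal O$ of at most $\eps n$ indices, the variables $(X_i)_{i\notin\mathcal O}$ are independent with distribution $F$. The other variables are arbitrary.

\begin{definition}
The optimal error $R_{k:m}(n,\delta,\eps)$ is the infimum of the numbers $t$ for which some estimator $\hat\theta$ satisfies
\[
\pr\big(|\hat\theta-\theta(F)|>t\,\sigma(F)\big)\le\delta
\]
for every $F\in\mathcal F$ and every $\eps$-contaminated sample of size $n$ from $F$. The estimator may depend on $k,m,n,\delta$ and $\eps$.
\end{definition}

Our estimator is built from the two functions
\[
q(u)=\sqrt{u(1-u)},\qquad g(u)=\frac{k-(m+1)u}{q(u)},\qquad 0<u<1 .
\]
The function $g$ decreases from $+\infty$ to $-\infty$. For $\Gamma>0$, the set $I(\Gamma)=\{u:|g(u)|\le\Gamma\}$ is thus an interval $[a,b]$, whose endpoints solve a quadratic equation. Clip the sample from below at $X_{(\lceil na\rceil:n)}$ and from above at $X_{(\lfloor nb\rfloor+1:n)}$. Let $X^*_{(1:n)}\le\dots\le X^*_{(n:n)}$ be the clipped values, and set
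\begin{equation}\label{eq:est}
\hat\theta_\Gamma=\sum_{i=1}^n\Big\{B\Big(\frac in\Big)-B\Big(\frac{i-1}n\Big)\Big\}X^*_{(i:n)} .
\end{equation}

Winsorized $L$-statistics are classical \citep[see e.g.][]{poudyal}, and \citet{lugosi} showed that clipping at empirical quantiles is optimal for the mean. What matters here is the choice of the levels, which can be understood as follows. A perturbation of $u$ of size $q(u)/\Gamma$ changes $J(u)$ by a bounded factor inside $I(\Gamma)$, so that~\eqref{eq:theta} can be linearized there. Outside $I(\Gamma)$ linearization may fail, but clipping that whole region changes $\theta$ by only $O(\sigma/\Gamma)$.

\section{Matching upper and lower bounds for contaminated samples}\label{sec:rate}

Both bounds are expressed through the number $r>0$ defined by
\begin{equation}\label{eq:r}
r^2=\ell+\frac\eps\kappa+\min\Big(\eps,\frac{m\eps^2}{\kappa}\Big).
\end{equation}
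If $mr^2\le1$, then $\eps\le\kappa/m$ and the minimum equals $m\eps^2/\kappa$.

\begin{proposition}\label{prop:upper}
There are universal constants $\gamma\in(0,1)$ and $C$ with the following property. Let $1\le k\le m$, $\delta\in(0,1/8]$ and $\eps\in[0,1]$, and assume that $mr^2\le\gamma^2$. Then, for every $F\in\mathcal F$ and every $\eps$-contaminated sample from $F$, the estimator~\eqref{eq:est} with $\Gamma=\gamma/r$ satisfies
\[
\pr\big(|\hat\theta_\Gamma-\theta(F)|>Cr\,\sigma(F)\big)\le\delta .
\]
The same holds if an adversary inspects an i.i.d.\ sample and then replaces any $\eps n$ of its points.
\end{proposition}

\begin{proposition}\label{prop:lower}
There is a universal constant $c>0$ such that, for all $1\le k\le m$, $\delta\in[\e^{-n},1/8]$ and $\eps\in[0,1]$,
\[
R_{k:m}(n,\delta,\eps)\ge c\,r\exp(c\,mr^2).
\]
This remains true if $\mathcal F$ is restricted to distributions on $\{0,1\}$.
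\end{proposition}

The quantity $mr^2$ is small when $m\ell$ and $m\eps/\sqrt\kappa$ are both small, and it is large when one of them is large. Hence, for $\delta\le1/8$, $\log(1/\delta)\le cn/m$ and $\eps\le c\sqrt\kappa/m$,
\[
R_{k:m}(n,\delta,\eps)\asymp\sqrt{\frac{\log(1/\delta)}n}+\sqrt{\frac\eps\kappa}+\eps\sqrt{\frac m\kappa}\, ,
\]
while $R_{k:m}/r$ blows up past either threshold. The restriction $\log(1/\delta)\lesssim n/m$ of \citet{bnt} is therefore intrinsic to the problem. Their restriction $\eps\lesssim1/m$, and the error $\sigma\sqrt\eps$ that~\eqref{eq:bnt} gives, have the right order exactly when $\kappa$ is bounded. This covers the expected maxima $(\kappa=1)$ from which they estimate the tail index. For central order statistics, the tolerated fraction of outliers has order $m^{-1/2}$.

\begin{remark}
Removing $v_m$ enlarges the class of admissible tails. For the Pareto distribution $1-F(x)=x^{-1/\xi}$, $x\ge1$, the variance $v_m$ is finite if and only if $\xi<k'/2$. By~\eqref{eq:sigma}, $F\in\mathcal F$ if and only if $\xi<k'-1/2$.
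\end{remark}

\begin{remark}
No bound in terms of $v_1$ alone holds for general kernels. Take the kernel $xy$ and $a=1/(2n)$. The point mass at $-a$ gives the kernel the mean $a^2$. The distribution with masses $1-a$ at $-a$ and $a$ at $1-a$ gives it the mean $0$. Both have $v_1=0$, yet the two samples coincide with probability at least $1/2$.
\end{remark}

\section{The optimal sub-Gaussian constant}\label{sec:sharp}

We now take $\eps=0$. Let $h(F,G)=\arccos\int\sqrt{dF\,dG}$ be the Hellinger angle, which is a metric. The first result says that, on the scale of $\sigma$, the nonlinearity of $\theta$ costs only a factor $1+O(mh^2)$, whatever the tails of the two distributions.

\begin{proposition}\label{prop:hell}
Let $F,G\in\mathcal F$ and $h=h(F,G)$. If $2mh^2<1$, then
\[
|\theta(F)-\theta(G)|\le\frac{\sin h}{1-2mh^2}\,\big(\sigma(F)+\sigma(G)\big).
\]
\end{proposition}

For the mean, \citet{nishiyama} proved this with the optimal factor $\tan h$. Inequality~\eqref{eq:balanced} below shows that in general the factor must be at least $h\exp(mh^2/6)$.

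\begin{proposition}\label{prop:sharp}
Along any sequence of parameters with $1\le k\le m$, $\delta\to0$ and $m\log(1/\delta)/n\to0$,
\[
R_{k:m}(n,\delta,0)=(1+o(1))\sqrt{\frac{2\log(1/\delta)}n}\, .
\]
\end{proposition}

The $o(1)$ term is uniform over all of $\mathcal F$. By comparison, the bound of \citet{bnt} has the leading constant $2\sqrt2\,\e$ and an additional term in $v_m$.

The estimator behind Proposition~\ref{prop:sharp} depends on a small parameter $\eta>0$. Let $\Gamma_2=1/(\eta\sqrt\ell)$ and $[a_2,b_2]=I(\Gamma_2)$. Clip the sample from below at $X_{(\lceil na_2\rceil:n)}$ if $a_2\ge\ell/\eta^2$, and from above at $X_{(\lfloor nb_2\rfloor+1:n)}$ if $1-b_2\ge\ell/\eta^2$. Let $F_n^*$ be the resulting empirical distribution. Writing $\KL$ for the Kullback--Leibler divergence, let $\mathcal B$ be the set of $G\in\mathcal F$ such that
\[
h(G,G')\le\sqrt{\eta\ell}\quad\text{and}\quad\KL(F_n^*\,\|\,G')\le(1+\sqrt\eta)\ell\quad\text{for some distribution }G' .
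\]
With $h_*=\sqrt{2(1+\sqrt\eta)\ell}+2\sqrt{\eta\ell}$ and $t_*=h_*/(1-2mh_*^2)$, define
\begin{equation}\label{eq:est2}
\tilde\theta=\sup_{G\in\mathcal B}\big\{\theta(G)-t_*\sigma(G)\big\}.
\end{equation}
The sets $\{\tilde\theta>y\}$ are projections of Borel sets, so $\tilde\theta$ is universally measurable. We make no claim about the cost of computing it.

The idea of combining a Hellinger inequality with the divergence from the empirical distribution is taken from \citet{degenne}, who used it for the mean. Their bound has $\log(1/\delta)+O(\log n)$ in place of $\log(1/\delta)$. Lemma~\ref{lem:surrogate} below avoids this loss and handles the nonlinearity of $\theta$.

\section{Proofs}\label{sec:proofs}

We begin with three lemmas. Let $z(u)=\log(u/(1-u))$ be the logit of $u$, let $z_0=\log(k/k')$, and let $\Lambda(u)=\sqrt m+|g(u)|$. Then
\begin{equation}\label{eq:logit}
\frac1q=\e^{z/2}+\e^{-z/2},\qquad g=k\e^{-z/2}-k'\e^{z/2}=2\sqrt{kk'}\,\sinh\frac{z_0-z}2 .
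\end{equation}
We write $d_\Gamma(u)$ for the distance, in the logit scale, from $u$ to the nearer endpoint of $I(\Gamma)$.

\begin{lemma}\label{lem:weights}
Let $u\in(0,1)$, and write $q,g,\Lambda,J$ for the values of these functions at $u$.
\begin{enumerate}
\item[(a)] $1/q\le2|g|/\kappa+2\sqrt{m/\kappa}\le2\Lambda$.
\item[(b)] $B(u)\le Jq/|g|$ if $g>0$, and $1-B(u)\le Jq/|g|$ if $g<0$.
\item[(c)] If $|w-u|\le q^2/2$, then $|g(w)-g|\le C(m+|g|/q)|w-u|/q$.

If $|w-u|\le tq/\Lambda$ with $t\le1/4$, then $|g(w)-g|\le Ct\Lambda$, the ratios $w/u$, $(1-w)/(1-u)$ and $J(w)/J$ are within $Ct$ of $1$, and
\[
|B(w)-B(u)-J\cdot(w-u)|\le CJ\Lambda(w-u)^2/q .
\]
\item[(d)] Let $\Gamma\ge\sqrt m$ and $d=d_\Gamma(u)$. If $|g|\ge\Gamma$, then $|g|\ge\Gamma\e^{d/2}$. If $|g|\le\Gamma$, then
\[
\Lambda\le3\Gamma\e^{-d/2}\quad\text{and}\quad 1/q\le M_\Gamma\e^{-d/2},
\]
where $M_\Gamma=4\Gamma/\kappa+4\sqrt{m/\kappa}\le8\Gamma$.
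\end{enumerate}
\end{lemma}

\begin{proof}
(a) The number $y=\e^{-z/2}$ solves $ky-k'/y=g$, so $y\le|g|/k+\sqrt{k'/k}$. Likewise $1/y\le|g|/k'+\sqrt{k/k'}$. Add the two bounds.

(b) The derivative of $J(w)q(w)^2$ is $J(w)(k-(m+1)w)$. Integrating over $(0,u)$ gives $Jq^2\ge B(u)(k-(m+1)u)=B(u)gq$. The other case is symmetric.

(c) We have
\[
|g'(w)|=\frac1{2q(w)}\Big(\frac kw+\frac{k'}{1-w}\Big),\qquad \frac ku+\frac{k'}{1-u}=2(m+1)+\frac{(1-2u)g}q .
\]
If $|w-u|\le q^2/2$, the ratios $w/u$ and $(1-w)/(1-u)$ lie in $[1/2,3/2]$, and the first claim follows. If $|w-u|\le tq/\Lambda$, then (a) gives $|w-u|\le2tq^2$ and $m+|g|/q\le3\Lambda^2$. This proves the claims on $g(w)$ and on the first two ratios. Moreover
\[
\frac{|J'(w)|}{J(w)}\le\frac{|g(w)|+1/q(w)}{q(w)}\le\frac{C\Lambda}q ,
\]
and integration gives the last two claims.

(d) In the logit scale, $I(\Gamma)$ is centred at $z_0$. Since $\sinh(x+y)\ge\e^y\sinh x$ for $x,y\ge0$, Equation~\eqref{eq:logit} shows that $|g|\ge\Gamma\e^{d/2}$ outside $I(\Gamma)$ and $|g|\le\Gamma\e^{-d/2}$ inside. Let $u\in I(\Gamma)=[a,b]$, and let $d_0\ge d$ be half the logit length of this interval. As $kk'\ge m$,
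\[
\sqrt m\,\e^{d/2}\le2\sqrt{kk'}\sinh(d_0/2)+\sqrt m\le2\Gamma ,
\]
which gives the bound on $\Lambda$. Finally $1/q\le\e^{-d/2}(1/q(a)+1/q(b))$ by~\eqref{eq:logit}, and we apply (a) at $a$ and $b$.
\end{proof}

Given $F\in\mathcal F$, let $\mu$ be the measure on $(0,1)$ defined by $\mu(A)=\int\one_{\{F(x)\in A\}}J(F(x))\,dx$. For $A\subset(0,1)$, put
\[
\phi_A(y)=\int_A(\one_{\{y\le u\}}-u)\,\mu(du).
\]
Let $U$ be uniform on $(0,1)$. Since $Jq^2\le m\min(B,1-B)$, the variable $\phi_A(U)$ is integrable and centred. Its variance is at most $\sigma^2$, because the integrand in~\eqref{eq:sigma} is non-negative.

\begin{lemma}\label{lem:mu}
If $A$ is an interval of logit length at most $1$, then $\int_Aq\,d\mu\le2\sigma$. Consequently, for $\Gamma\ge\sqrt m$,
\[
\int(1+d_\Gamma)^2\e^{-d_\Gamma/2}q\,d\mu\le C\sigma,\qquad \mu(I(\Gamma))\le CM_\Gamma\sigma,\qquad \int_{\{|g|\ge\Gamma\}}\frac q{|g|}\,d\mu\le\frac{C\sigma}\Gamma .
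\]
\end{lemma}

\begin{proof}
For $u,w\in(0,1)$, one has $\min(u,w)-uw=q(u)q(w)\e^{-|z(u)-z(w)|/2}$. Hence
\[
q(w)\int q(u)\e^{-|z(u)-z(w)|/2}\mu(du)=\mathrm{cov}\big(\phi_{(0,1)}(U),\one_{\{U\le w\}}\big)\le\sigma q(w).
\]
Taking $w\in A$ proves the first assertion. Summing over unit logit intervals gives the first displayed bound. The other two follow from it by Lemma~\ref{lem:weights}(d).
\end{proof}

Let $U_1,\dots,U_n$ be independent uniform variables, with empirical distribution function $\Un$. We represent an i.i.d.\ sample from $F$ as $(F^{-1}(U_i))_{i\le n}$, so that its empirical distribution function is $\Un\circ F$. We use Bernstein's inequality in the following form. The mean of $n$ i.i.d.\ centred variables, with variance at most $s^2$ and absolute value at most $b$, exceeds $s\sqrt{2t/n}+bt/(3n)$ in absolute value with probability at most $2\e^{-t}$.

\begin{lemma}\label{lem:ep}
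Let $\Gamma>0$ and $L\ge1$. With probability at least $1-\e^{-2L}$, for all $u\in(0,1)$,
\[
|\Un(u)-u|\le C(1+d_\Gamma(u))\big(q(u)\sqrt\ell+\ell\big).
\]
\end{lemma}

\begin{proof}
The process $\Un(u)/u$ is a reverse martingale. By Doob's inequality, the exponential moment bound behind Bernstein's inequality at a point $w$ also controls $\sup_{u\ge w}|\Un(u)/u-1|$. So, with probability at least $1-2\e^{-t}$,
\[
|\Un(u)-u|\le2\sqrt{ut/n}+t/n\quad\text{for all }u\in[w,2w].
\]
Apply this with $w=2^{-j}$, $j\ge2$, and $t=2L+4+d_\Gamma(w)$. Consecutive points $2^{-j}$ are at a logit distance between $\log2$ and $\log3$. Thus $\sum_j\exp(-d_\Gamma(2^{-j}))\le8$, and $t\le CL(1+d_\Gamma(u))$ on $[w,2w]$. The range $u\ge1/2$ is symmetric. The total probability of failure is at most $32\e^{-4}\e^{-2L}\le\e^{-2L}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
In this proof, the constants $C$ do not depend on $\gamma$. In both contamination models, the sample differs from an i.i.d.\ sample in at most $\eps n$ positions. Its empirical distribution function $F_n$ therefore satisfies $|F_n-\Un\circ F|\le\eps$. Let $B^*$ be equal to $B$ on $I(\Gamma)$, to $0$ on its left and to $1$ on its right. By~\eqref{eq:theta},
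\begin{equation}\label{eq:diff}
\theta-\hat\theta_\Gamma=\int\big\{B^*(F_n(x))-B(F(x))\big\}\,dx .
\end{equation}

The assumption gives $\Gamma\ge\sqrt m$. Put $I=I(2\Gamma)$, $d=d_{2\Gamma}$ and $M=M_{2\Gamma}$. Since $\Gamma r\le1$,
\begin{equation}\label{eq:M}
\eps M\le8\Gamma r^2+4r\le12r,\qquad \ell M\le16\Gamma r^2\le16r .
\end{equation}
We work on the event of Lemma~\ref{lem:ep} for $2\Gamma$. For $u\in I$, Lemma~\ref{lem:weights}(d) gives $1\le Mq(u)$ and $\Lambda(u)\le6\Gamma\e^{-d(u)/2}$, so that
\[
\Delta(u):=|\Un(u)-u|+\eps\le C(1+d(u))\,r\,q(u)\le C\gamma\,q(u)/\Lambda(u).
\]
We fix $\gamma$ so small that Lemma~\ref{lem:weights}(c) applies whenever $u\in I$ and $|w-u|\le\Delta(u)$, and yields $|g(w)-g(u)|<\Gamma$.

Suppose first that $F(x)$ is smaller than the left endpoint $a$ of $I$. Then $F_n(x)\le a+\Delta(a)$, and $g(a+\Delta(a))>\Gamma$. Hence $B^*(F_n(x))=0$. Symmetrically, $B^*(F_n(x))=1$ when $F(x)$ lies to the right of $I$. By Lemmas~\ref{lem:weights}(b) and~\ref{lem:mu}, these values of $x$ contribute at most $C\sigma/\Gamma$ to~\eqref{eq:diff} in absolute value.

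Suppose next that $u=F(x)\in I$, and put $w=F_n(x)$. By Lemma~\ref{lem:weights}(c) and the inequality $\Gamma r^2\le1/\Gamma$,
\[
|B(w)-B(u)-J(u)(w-u)|\le\frac C\Gamma J(u)q(u)(1+d(u))^2\e^{-d(u)/2}.
\]
If $w\notin I(\Gamma)$, then $\Gamma<|g(w)|\le C\Lambda(u)\le C\Gamma\e^{-d(u)/2}$, so $d(u)\le C$. In that case, parts (b) and (c) of Lemma~\ref{lem:weights} give
\[
|B^*(w)-B(w)|\le\frac{J(w)q(w)}\Gamma\le\frac C\Gamma J(u)q(u)\e^{-d(u)/2}.
\]
Integrating these two bounds with Lemma~\ref{lem:mu}, we obtain
\[
|\theta-\hat\theta_\Gamma|\le\Big|\frac1n\sum_{i=1}^n\phi_I(U_i)\Big|+\eps\mu(I)+\frac{C\sigma}\Gamma .
\]
Now $|\phi_I|\le\mu(I)\le CM\sigma$. By~\eqref{eq:M} and Bernstein's inequality, the first two terms are at most $Cr\sigma$ with probability at least $1-2\e^{-2L}$. The third equals $Cr\sigma/\gamma$. The total probability of failure is at most $3\delta^2\le\delta$.
\end{proof}

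\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Changing $X$ into $1-X$ if needed, we may assume $k=\kappa$. Let $P_u$ have mass $u$ at $0$ and mass $1-u$ at $1$. Then $\theta(P_u)=1-B(u)$ and $\sigma(P_u)=J(u)q(u)$. Write $R=R_{k:m}(n,\delta,\eps)$. We claim that, for $0<u<w<1$,
\begin{equation}\label{eq:two}
R\ge\frac{B(w)-B(u)}{\sigma(P_u)+\sigma(P_w)}
\end{equation}
as soon as one of the following conditions holds:
\[
\text{(i)}\ \sum_{\{0,1\}^n}\min(P_u^{\otimes n},P_w^{\otimes n})>2\delta,\qquad\qquad\text{(ii)}\ w-u\le\eps/4 .
\]
Indeed, if~\eqref{eq:two} fails, some estimator yields a test between $P_u$ and $P_w$ whose two errors are at most $\delta$ under any $\eps$-contamination. This contradicts (i). Under (ii), we use the usual argument for Huber's model \citep[see e.g.][]{chen}. Put each index in $\mathcal O$ independently with probability $(w-u)/(1+w-u)$. Set the outliers to $0$ under $P_u$ and to $1$ under $P_w$. The two samples then have the same distribution, and $\pr(|\mathcal O|>\eps n)\le1/4$ by Markov's inequality. Both errors of the test would be at most $\delta+1/4<1/2$, which is impossible.

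Define
\[
s(\alpha)=\sigma(P_{\sin^2\alpha})=k\binom mk(\sin\alpha)^{2k-1}(\cos\alpha)^{2k'-1},\qquad0\le\alpha\le\pi/2 .
\]
If $u=\sin^2\alpha$ and $w=\sin^2(\alpha+h)$, then $h(P_u,P_w)=h$ and $B(w)-B(u)=2\int_\alpha^{\alpha+h}s$. Call the pair $(u,w)$ balanced if $s(\alpha)=s(\alpha+h)$. As $s$ vanishes only at $0$ and $\pi/2$, continuity provides a balanced pair with any prescribed $h\in(0,\pi/2)$, or with any prescribed $w-u\in(0,1)$. We have
\[
(\log s)''(\alpha)=-\frac{2k-1}{\sin^2\alpha}-\frac{2k'-1}{\cos^2\alpha}\le-2m .
\]
A balanced pair therefore surrounds the maximizer $u_*=(2k-1)/(2m)$ of $Jq$, and it satisfies $s(\alpha+t)\ge s(\alpha)\e^{mt(h-t)}$ for $0\le t\le h$. By Jensen's inequality,
\begin{equation}\label{eq:balanced}
\frac{B(w)-B(u)}{\sigma(P_u)+\sigma(P_w)}\ge\int_0^h\e^{mt(h-t)}\,dt\ge h\,\e^{mh^2/6}.
\end{equation}
The largest of the three terms in~\eqref{eq:r} is at least $r^2/3$. We choose the pair according to which term it is.

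\emph{The first term is largest.} Take a balanced pair with $h^2=\ell/6\le1/6$. By the Cauchy--Schwarz inequality, the sum in (i) is at least $\frac12(\cos h)^{2n}\ge\frac12(1-h^2)^n\ge\frac12\e^{-L/5}$. This exceeds $2\delta$, because $4\delta\le\e^{-L/3}$ for $\delta\le1/8$. We conclude by~\eqref{eq:two} and~\eqref{eq:balanced}.

\emph{The third term is largest.} Take a balanced pair with $w-u=\eps/4$. Then $w\le\kappa/m+\eps/4$, and
\[
h=\int_u^w\frac{dy}{2q(y)}\ge\frac{\eps}{8\sqrt w},\qquad\text{so that}\qquad h^2\ge\frac1{80}\min\Big(\eps,\frac{m\eps^2}\kappa\Big).
\]
We conclude in the same way.

\emph{The second term is strictly largest.} This forces $\eps<1/m$, hence $mr^2\le3$, and it suffices to prove $R\ge c\sqrt{\eps/\kappa}$. Take $u=k\eps/4$ and $w=(k+1)\eps/4\le k\eps/2\le1/2$. On $[u,w]$, the function $\log J$ varies by at most $(k-1)\log(1+1/k)+m\eps/2\le3/2$. By~\eqref{eq:two},
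\[
R\ge\e^{-3/2}\,\frac{\eps/4}{2\sqrt w}\ge c\sqrt{\eps/\kappa}\, .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hell}]
Put $\rho=\cos h$ and $\rho_x=\int_{(-\infty,x]}\sqrt{dF\,dG}$. Let $S$ be a bounded Borel set, and let $\phi(y)=\int_SJ(F(x))(\one_{\{y\le x\}}-F(x))\,dx$. Under $F$, the function $\phi$ is centred, and its variance is at most $\sigma(F)^2$ by~\eqref{eq:sigma}. Since $\int(\sqrt{dG}-\rho\sqrt{dF})^2=\sin^2h$,
\[
\Big|\int_SJ(F(x))(\rho_x-\rho F(x))\,dx\Big|=\Big|\int\phi\sqrt{dF}\,\big(\sqrt{dG}-\rho\sqrt{dF}\big)\Big|\le\sigma(F)\sin h .
\]
The same holds with $F$ and $G$ exchanged. Setting
\[
W(x)=J(F(x))(\rho_x-\rho F(x))+J(G(x))(\rho G(x)-\rho_x),
\]
we get $\int_SW\le(\sigma(F)+\sigma(G))\sin h$. We shall prove that
\begin{equation}\label{eq:pointwise}
W(x)\ge(1-2mh^2)\{B(G(x))-B(F(x))\}\quad\text{whenever }F(x)<G(x).
\end{equation}
Letting $S$ increase to $\{F<G\}$ and using~\eqref{eq:theta} then gives the required bound on $\theta(F)-\theta(G)$. The proposition follows by symmetry.

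Write $u=F(x)=\sin^2\alpha$ and $w=G(x)=\sin^2\beta$, with $0\le\alpha<\beta\le\pi/2$, and put $\Delta=\beta-\alpha$. The Cauchy--Schwarz inequality gives
\[
\rho_x\le\sqrt{uw},\qquad\rho-\rho_x\le\sqrt{(1-u)(1-w)} .
\]
Adding them shows that $\rho\le\cos\Delta$, that is $\Delta\le h$. The substitution $(u,w,\rho_x,k)\mapsto(1-w,1-u,\rho-\rho_x,k')$ preserves these constraints and both sides of~\eqref{eq:pointwise}. We may thus assume $J(u)\le J(w)$. Then $W(x)$ can only decrease if $\rho_x$ is replaced by $\sqrt{uw}$. The identities $\sqrt{uw}-u\cos\Delta=q(u)\sin\Delta$ and $w\cos\Delta-\sqrt{uw}=q(w)\sin\Delta$ lead to
\[
W(x)\ge(s(\alpha)+s(\beta))\sin\Delta-(\cos\Delta-\rho)\big(wJ(w)-uJ(u)\big),
\]
where $s$ is the function of the previous proof. Since $(yJ(y))'\le kJ(y)$ and $0\le\cos\Delta-\rho\le h^2/2$, the subtracted term is at most $\frac12mh^2(B(w)-B(u))$.

For the first term, we show that $s$ is nearly convex. With $A=2k-1$ and $A'=2k'-1$, so that $A+A'=2m$,
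\begin{align*}
s''/s&=A(A-1)\cot^2+A'(A'-1)\tan^2-2AA'-2m\\
&\ge2(A-1)(A'-1)-2AA'-2m\ge-6m .
\end{align*}
The error formula of the trapezoidal rule then gives
\[
\Delta(s(\alpha)+s(\beta))=2\int_\alpha^\beta s+\int_\alpha^\beta(t-\alpha)(\beta-t)s''(t)\,dt\ge\Big(1-\frac34m\Delta^2\Big)(B(w)-B(u)).
\]
As $\sin\Delta\ge\Delta(1-\Delta^2/6)$ and $\frac16+\frac34+\frac12\le2$, this proves~\eqref{eq:pointwise}.
\end{proof}

The true distribution need not belong to $\mathcal B$. The next lemma shows that $\mathcal B$ contains a substitute with almost the same values of $\theta$ and $\sigma$. Its proof uses two known results. First, if $(N_j)_{j\le D}$ is multinomial with parameters $n$ and $(p_j)_{j\le D}$, and $S=\sum_jN_j\log(N_j/(np_j))$, then
\begin{equation}\label{eq:agrawal}
E\big(\e^{tS}\big)\le(1-t)^{-(D-1)},\qquad0\le t<1
\end{equation}
\citep[Theorem I.3]{agrawal}. Second, the empirical distribution function of $N$ i.i.d.\ points is uniformly within $\sqrt{L/N}$ of the true one with probability at least $1-2\e^{-2L}$ \citep{massart}.

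\begin{lemma}\label{lem:surrogate}
Let $\eta$ be smaller than a suitable universal constant. Assume that $L$ is large enough and $m\ell$ is small enough, in terms of $\eta$ only. Then, for every $F\in\mathcal F$ and an i.i.d.\ sample from $F$, with probability at least $1-\delta$ there is $G\in\mathcal B$ such that
\[
|\theta(G)-\theta(F)|\le C\sigma(F)\sqrt{\eta\ell}\qquad\text{and}\qquad\sigma(G)\le(1+C\eta)\sigma(F).
\]
\end{lemma}

\begin{proof}
If $\sigma=\sigma(F)=0$, then $F$ is a point mass and $G=F$ is suitable. Assume $\sigma>0$. We shall reweight the points $U_i$ so as to restore the masses of a bounded number of cells and, approximately, one linear statistic. Apart from one event in Step 2, all the events discarded below have total probability at most $C_\eta\e^{-2L}$, where $C_\eta$ depends only on $\eta$. This is less than $\delta/2$ for large $L$.

\emph{Step 1: the cells.} Let $\Gamma_1=\eta^{3/2}/\sqrt\ell$, which is much larger than $\sqrt m$. The central cell is $I=[a_1,b_1]=I(\Gamma_1)$. Put $d=d_{\Gamma_1}$, $p=b_1-a_1$ and $\lambda=\ell/p$. At $u=k/(m+1)$ we have $g=0$ and $q\ge1/(2\sqrt m)$. Lemma~\ref{lem:weights}(c) at this point, with $t=1/4$, shows that $p\ge1/(4m)$. Hence $\lambda\le4m\ell\le\eta$.

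We now define a point $a_3<a_1$. Suppose first that the sample is clipped from below. Then $a_2\ge\ell/\eta^2$ and $1-a_2\ge1/(m+1)$, so $q(a_2)\ge\sqrt\ell/(2\eta)$. By Bernstein's inequality at the points $a_2\pm4q(a_2)\sqrt\ell$, we may assume that $U_-=U_{(\lceil na_2\rceil:n)}$ lies between them. The first part of Lemma~\ref{lem:weights}(c) gives $|g(U_-)-\Gamma_2|\le C(m\sqrt\ell+\eta\Gamma_2)\le C\eta\Gamma_2$. Thus
\begin{equation}\label{eq:clip}
\Gamma_2/2\le g(U_-)\le2\Gamma_2 .
\end{equation}
In this case, define $a_3$ by $g(a_3)=2\Gamma_2$.

If the sample is not clipped from below, set $a_3=\eta^2\ell$. This is less than $a_1$, because $1/q(a_1)\le8\Gamma_1$. Moreover $a_2<\ell/\eta^2$ gives $k=(m+1)a_2+\Gamma_2q(a_2)\le2/\eta^2$, whence $g(a_3)\le k/\sqrt{a_3}\le2/(\eta^3\sqrt\ell)$.

Define $b_3>b_1$ symmetrically. In all cases, by Lemma~\ref{lem:weights}(d),
\begin{equation}\label{eq:inter}
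\Lambda\le\frac3{\eta^3\sqrt\ell}\quad\text{and}\quad d\le C\log(1/\eta)\qquad\text{on }[a_3,b_3]\setminus I .
\end{equation}
Cut $[a_3,b_3]\setminus I$ into intervals of logit length at most $\eta^8$, called intermediate cells. Together with $I$ and the end cells $(0,a_3)$ and $(b_3,1)$, they partition $(0,1)$ into $D$ cells, where $D$ is bounded in terms of $\eta$. Let $p_j$ be their lengths and $N_j$ the numbers of points $U_i$ they contain. Let $S$ be as in~\eqref{eq:agrawal}, and let $N$ be the number of points in $I$. By Bernstein's inequality, we may assume that $|N/(np)-1|\le C\sqrt\lambda\le1/2$.

\emph{Step 2: the linear statistic.} For $y\in I$, set
\[
\psi(y)=\int_I\Big(\one_{\{y\le u\}}-\frac{u-a_1}p\Big)\mu(du).
\]
Let $E_I$ denote expectation under the uniform distribution on $I$. Then $E_I\psi=0$. As $\psi-\phi_I$ is constant, $E_I\psi^2\le\sigma^2/p$. Put $\tau^2=E_I\psi^2+\eta\sigma^2/p$ and $\chi=\psi/\tau$. Lemma~\ref{lem:mu} gives $|\psi|\le\mu(I)\le C\sigma\Gamma_1$, so
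\[
E_I\chi^2\le1,\qquad|\chi|\le C\eta/\sqrt\lambda .
\]
Let $Y$ and $V$ be the empirical mean and variance of the $N$ values $\chi(U_i)$ with $U_i\in I$.

Condition on the counts, with $N\ge np/2$. For $0\le t\le2L$ we have $t/N\le4\lambda$, so Bernstein's inequality gives $|Y|\le(1+C\eta)\sqrt{2t/N}$ with probability at least $1-2\e^{-t}$. Hence, for a suitable $C$, the variable $S'=NY^2/(2(1+C\eta))$ exceeds $t$ with conditional probability at most $2\e^{-(1-\eta)t}$, for every real $t\le2L$. Take $t=(1+3\eta)L-S$ and integrate using~\eqref{eq:agrawal}. This gives
\[
\pr\big(S+S'>(1+3\eta)L,\ N\ge np/2\big)\le2\eta^{-D}\e^{-(1+\eta)L}\le\delta/2
\]
for large $L$. We may therefore assume that
\begin{equation}\label{eq:budget}
S+NY^2/2\le(1+C\eta)L,\qquad\text{and so}\qquad|Y|\le C\sqrt\lambda .
\end{equation}
The variance and the supremum of $\chi^2$ are at most $C\eta^2/\lambda$. By Bernstein's inequality once more, we may also assume that $|V-E_I\chi^2|\le C\eta$.

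\emph{Step 3: the distribution $G$.} For $U_i\in I$, put $\omega_i=1-Y(\chi(U_i)-Y)$. Then
\[
\sum(\omega_i-1)=0,\qquad\sum(\omega_i-1)^2=NY^2V,\qquad|\omega_i-1|\le C\eta .
\]
Define a distribution $H'$ on $(0,1)$ that gives each cell a mass equal to its length, as follows. In $I$, it puts mass $p\omega_i/N$ at $U_i$. In any other cell, it shares the mass equally among the points $U_i$ of that cell, or spreads it uniformly if there are none. By~\eqref{eq:budget},
\[
n\,\KL(\Un\,\|\,H')=S-\sum\log\omega_i\le S+(1+C\eta)NY^2V/2\le(1+C\eta)L .
\]
Let $H$ be obtained from $H'$ by making it uniform on the end cell of each side where there is no clipping. These cells have total mass at most $2\eta^2\ell$, so $h(H,H')\le C\eta\sqrt\ell$.

Let $x_-$ and $x_+$ be the clipping points, equal to $-\infty$ and $+\infty$ when absent. Let $T$ be $F^{-1}$ followed by clipping to $[x_-,x_+]$, so that $T$ sends $\Un$ to $F_n^*$. Let $G$ and $G'$ be the images of $H$ and $H'$ under $T$. Taking images increases neither $\KL$ nor $h$. Hence $G\in\mathcal B$ for small $\eta$, provided that $G\in\mathcal F$, which Step 5 will show. Note that $G(x)=H(F(x))$ on $[x_-,x_+)$.

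\emph{Step 4: $H$ is close to the identity.} We have $H(u)=u$ at the boundaries of the cells and on the end cell of an unclipped side.

Let $u$ be in an intermediate cell $j$. If $p_j\le16\ell$, then $|H(u)-u|\le p_j\le4\sqrt{\ell p_j}$. Otherwise, the Chernoff bound gives $N_j\ge np_j/2$ with probability at least $1-\e^{-2L}$. Massart's inequality within the cell then allows us to assume $|H(u)-u|\le p_j\sqrt{L/N_j}\le4\sqrt{\ell p_j}$. Since $p_j\le C\eta^8q(u)^2$,
\begin{equation}\label{eq:Hinter}
|H(u)-u|\le C\eta^4q(u)\sqrt\ell\qquad\text{on the intermediate cells.}
\end{equation}

For the central cell, assume the event of Lemma~\ref{lem:ep} for $\Gamma_1$. On $I$, Lemma~\ref{lem:weights}(d) gives $(1+d)\sqrt\ell\le Cq$, so that $|\Un(u)-u|\le C(1+d(u))q(u)\sqrt\ell\le Cq(u)^2$. Let $u\in I$ with $u\le1/2$. Then
\[
H(u)-u=\Big\{\frac{np}N\big(\Un(u)-\Un(a_1)\big)-(u-a_1)\Big\}+\frac pN\sum_{a_1\le U_i\le u}(\omega_i-1).
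\]
We have $q(a_1)\le q(u)$ and $(u-a_1)\sqrt\lambda\le\sqrt{u\ell}$. The term in braces is thus at most $C(1+d(u))q(u)\sqrt\ell$ in absolute value. By the Cauchy--Schwarz inequality, the last term is at most $(p/N)\sqrt{NY^2V}\sqrt{n\Un(u)}\le C\sqrt{u\ell}$ in absolute value. The case $u\ge1/2$ is symmetric. Hence
\begin{equation}\label{eq:Hcentral}
|H(u)-u|\le C(1+d(u))q(u)\sqrt\ell\qquad\text{on }I .
\end{equation}

\emph{Step 5: comparison of $F$ and $G$.} Let $x\in[x_-,x_+)$. By~\eqref{eq:clip} and its analogue on the right, $u=F(x)$ is not in the end cell of a clipped side. So either $H(u)=u$, or one of \eqref{eq:Hinter} and~\eqref{eq:Hcentral} applies. In the latter cases, \eqref{eq:inter} and Lemma~\ref{lem:weights}(d) give $|H(u)-u|\le C\eta\,q(u)/\Lambda(u)$. By Lemma~\ref{lem:weights}(c), each of the four factors in~\eqref{eq:sigma} grows by a factor at most $1+C\eta$ when $F$ is replaced by $G$ on $[x_-,x_+)$. The integrand for $G$ vanishes unless both variables lie in this interval. Therefore $\sigma(G)\le(1+C\eta)\sigma$.

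It remains to bound $\theta(F)-\theta(G)=\int(B\circ G-B\circ F)$. If $x\notin[x_-,x_+)$ and $0<F(x)<1$, then $|g(F(x))|\ge\Gamma_2/2>\Gamma_1$ by~\eqref{eq:clip}. By Lemmas~\ref{lem:weights}(b) and~\ref{lem:mu}, these $x$ contribute at most $C\sigma/\Gamma_2=C\eta\sigma\sqrt\ell$ in absolute value. The intermediate cells contribute at most $C\eta^4\log(1/\eta)\sigma\sqrt\ell$, by~\eqref{eq:inter}, \eqref{eq:Hinter} and Lemma~\ref{lem:mu}. In the central cell, we linearize using Lemma~\ref{lem:weights}(c). By~\eqref{eq:Hcentral}, the remainder is at most
\[
C\ell\,\Gamma_1\int(1+d)^2\e^{-d/2}q\,d\mu\le C\eta^{3/2}\sigma\sqrt\ell .
\]
The linear term is
\[
\int_I(H(u)-u)\,\mu(du)=\frac pN\sum_{U_i\in I}\omega_i\psi(U_i)=p\,\tau Y(1-V).
\]
We have $|1-V|\le C\eta+\eta\sigma^2/(p\tau^2)$ and $\eta\sigma^2\le p\tau^2\le2\sigma^2$. Together with $|Y|\le C\sqrt{\ell/p}$, this bounds the linear term by $C\sigma\sqrt{\eta\ell}$ in absolute value. Since $\mu(I)<\infty$, these estimates also show that $B\circ G-B\circ F$ is integrable. Thus $G\in\mathcal F$, and the proof is complete.
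\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{Upper bound.} Fix a small $\eta$. For any distributions $G_1'$ and $G_2'$, Jensen's inequality gives
\[
\tfrac12h(G_1',G_2')^2\le-\log\cos h(G_1',G_2')\le\tfrac12\KL(F_n^*\,\|\,G_1')+\tfrac12\KL(F_n^*\,\|\,G_2').
\]
Hence $\mathcal B$ has diameter at most $h_*$, and $2mh_*^2<1$ eventually. By Proposition~\ref{prop:hell}, the intervals $[\theta(G)-t_*\sigma(G),\theta(G)+t_*\sigma(G)]$, $G\in\mathcal B$, meet pairwise. They therefore all contain the point $\tilde\theta$ of~\eqref{eq:est2}. Applying this to the distribution $G$ of Lemma~\ref{lem:surrogate}, we find that, with probability at least $1-\delta$,
\[
|\tilde\theta-\theta(F)|\le\big\{(1+C\eta)t_*+C\sqrt{\eta\ell}\big\}\sigma(F).
\]
Thus $\limsup R_{k:m}(n,\delta,0)/\sqrt{2\ell}\le1+C\sqrt\eta$, and we let $\eta\to0$.

\emph{Lower bound.} Fix $\zeta\in(0,1)$, and take a balanced pair $(u,w)$ with $h^2=2(1-\zeta)\ell$, as in the proof of Proposition~\ref{prop:lower}. It surrounds $u_*\in[1/(2m),1-1/(2m)]$, and $h\sqrt m\to0$. So both values of $Z=\frac12\log(dP_w/dP_u)$ tend to $0$.

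Let $E$ denote expectation under the distribution $\sqrt{P_uP_w}/\cos h$ on $\{0,1\}$. Then $E(\e^Z)=E(\e^{-Z})=1/\cos h$. Consequently $E(Z^2)\le2E(\cosh Z-1)=O(h^2)$, and $E(Z)=E(Z-\sinh Z)=o(h^2)$. With independent copies $Z_1,\dots,Z_n$ of $Z$, Jensen's inequality gives
\begin{align*}
\sum\min(P_u^{\otimes n},P_w^{\otimes n})&=(\cos h)^n\,E\big(\e^{-|Z_1+\dots+Z_n|}\big)\\
&\ge(\cos h)^n\exp\Big(-n|E(Z)|-\sqrt{nE(Z^2)}\Big)=\e^{-(1-\zeta+o(1))L}.
\end{align*}
This eventually exceeds $2\delta$. By~\eqref{eq:two} and~\eqref{eq:balanced}, $R_{k:m}(n,\delta,0)\ge\sqrt{2(1-\zeta)\ell}$, and we let $\zeta\to0$.
\end{proof}

\end{document}
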